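# Whole-Sequence Convergence of an LQP Based Prediction-Correction Method for Solvable Complementarity Problems with a Prescribed Modulus of Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithmic-quadratic proximal (LQP) prediction-correction method of He, Liao and Yuan converges on solvable complementarity problems with a continuous monotone mapping, provided its proximal parameters are bounded away from zero. We modify both steps and prove convergence of the whole sequence for every solvable problem with a continuous $P_*(\kappa)$ mapping. The constant $\kappa$ need not be known, the solution set may be unbounded, and the proximal parameters are arbitrary positive numbers.

More generally, the method converges on solvable continuous column sufficient problems whose modulus of sufficiency is at most of the order of a function fixed in advance. Here either the mapping must be locally Lipschitz or the proximal parameter must be increased by a stated rule. Such an advance bound is shown to be necessary. In particular, no method based on function values and exact solutions of separably regularized subproblems converges on all continuous $P_0$ problems in the plane with a nonempty compact solution set. The results concern convergence, and the work in one iteration can be large.

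*Mathematics subject classification:* 90C33, 65K15.

*Key words:* Logarithmic-quadratic proximal method, Nonlinear complementarity problems, $P_*$ mapping, Column sufficiency, Convergence of iterates.

## 1. Introduction

Given a continuous mapping $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a point with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Its solution set $\mathcal X^*$ is the zero set of the residual $r(x)=\|\min\{x,F(x)\}\|_\infty$.

The LQP method of Auslender, Teboulle and Ben-Tiba [2] passes from $x^k>0$ to the positive root of

$$\beta_kF(x)+x-(1-\mu)x^k-\mu X_k^2x^{-1}=0, \tag{1.2}$$

where $X_k=\operatorname{diag}(x^k)$ and $x^{-1}$ is taken componentwise. He, Liao and Yuan [9] admit a relative error in (1.2) and add an explicit correction. Their main result [9, Theorem 4.1] says that the iterates converge to a solution if $F$ is monotone, $\mathcal X^*\neq\emptyset$ and $\inf_k\beta_k>0$. The step sizes were refined in [11]. Convergence for pseudomonotone mappings is known for LQP and projection methods [4, 15], and other methods need only a Minty solution [18] or a weak Minty solution with a small parameter [1]. These results rest on a lower bound for $F(x)^T(x-x^*)$.

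Complementarity theory has its own generalizations of monotonicity, first studied for matrices (see [5, 10]). Put $p_i=(x_i-y_i)(F_i(x)-F_i(y))$, $t_+=\max\{t,0\}$ and $C_R=[0,R]^n$. The mapping $F$ is called

- $P_*(\kappa)$ on a set if $\sum_ip_i+4\kappa\sum_i(p_i)_+\ge0$ for all $x,y$ in that set, and *locally $P_*$* if this holds on each $C_R$ with some $\kappa=\kappa(R)\ge 0$;
- *column sufficient* if $p_i\le0$ for all $i$ implies $p_i=0$ for all $i$;
- $P_0$ if for $x\ne y$ there is an $i$ with $x_i\ne y_i$ and $p_i\ge0$.

Monotone mappings are the $P_*(0)$ mappings, and each of the three properties implies the next.

For $P_0$ problems with a nonempty bounded solution set, regularization and proximal methods have bounded iterates whose cluster points are solutions [6, 16, 17]. For $P_*(\kappa)$ problems, the trajectory of Zhao and Li [19] is bounded whenever a solution exists. Its convergence is obtained under further conditions, such as monotonicity or the existence of a least solution. Affine $P_*(\kappa)$ problems are treated by interior-point methods [10, 12]. We know of no published method whose whole sequence is proved to converge on every solvable continuous $P_*(\kappa)$ problem. For each $\kappa>0$, both the method of [9] and Tikhonov regularization can fail to converge (Section 5.2).

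This paper gives an LQP based method with that property, and proves its convergence on a much wider class. Section 2 describes the method and Section 3 studies its predictor. Section 4 contains the main theorem and a linear rate under an error bound. Section 5 shows that the advance information used by the method is necessary, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and measure $\operatorname{dist}$ in the maximum norm. For $R,s>0$, let $\theta_R(s)$ be the supremum of $0$ and of the numbers $(x_j^*-x_j)F_j(x)$, over all $j$, all $x\in C_R$ and all $x^*\in\mathcal X^*\cap C_R$ such that

$$(x_i-x_i^*)F_i(x)\le s,\qquad i=1,\dots,n. \tag{1.3}$$

We call $\theta_R$ the *modulus of sufficiency* of $F$. A *gauge* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(s)/\sqrt s$ is nonincreasing. The method uses one gauge $\omega$, and our assumptions on the problem are the following.

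**A1.** $F$ is continuous, and for each $R$ we have $\theta_R(s)=O(\omega(s))$ as $s\to0$.

**A2.** $\mathcal X^*\neq\emptyset$.

The constants in A1 need not be known. Continuous mappings that are pseudomonotone or locally $P_*$ satisfy A1 for every gauge, and each continuous column sufficient mapping satisfies it for some gauge (Lemma 4.2).

## 2. The Proposed Method

Fix a gauge $\omega$ and numbers $\delta_\ell\in(0,1/30]$, and put $\tau_\ell=\sqrt{\omega(2^{-\ell})}$ for $\ell=0,1,\dots$. A choice that does not depend on $F$ is

$$\omega(s)=\frac1{\log(e^2+1/s)},\qquad \delta_\ell=\frac{5^{-n\ell}}{30}. \tag{2.1}$$

The method stores a list $(a^0,\dots,a^m)$ of positive vectors and a counter $\ell$. Initially the list is $(x^0)$, with $x^0>0$, and $\ell=0$. The current iterate $x^k$ is the last entry $a^m$.

If $m\ge1$, set $\rho_k=2^{-m}$. If this is the $p$-th iteration with $m=0$, let $\rho_k$ be the largest power of two dividing $p$, so that these radii are $1,2,1,4,1,2,1,8,\dots$. Define the box

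$$B_k=\{x\ge0:\ \|x-x^k\|_\infty\le\rho_k\}.$$

Choose $\beta_k>0$. Within one iteration we abbreviate $\beta=\beta_k$, $\rho=\rho_k$, $B=B_k$ and $\delta=\delta_\ell$.

For $b\in R^n$ and a positive $y\in B$, let $S_0(b,y)$ denote any positive $y'\in B$ such that

$$(x-y')^T\big[\beta F(y')+(1+\delta)(y-b)+y'-(1-\delta)y-\delta Y^2(y')^{-1}-\xi\big]\ge0\quad\forall x\in B, \tag{2.2}$$

where $Y=\operatorname{diag}(y)$ and the error $\xi$ satisfies

$$\|\xi\|\le\delta\|y'-y\|. \tag{2.3}$$

Define $S_{j+1}$ by two calls of $S_j$:

$$y^1=S_j\Big(\frac{b+\delta y}{1+\delta},\,y\Big),\qquad S_{j+1}(b,y)=S_j\Big(\frac{b+\delta y^1}{1+\delta},\,y^1\Big). \tag{2.4}$$

Finally put $t_j=(1+\delta)^{j-1}\beta$.

**Prediction step.** Let $d\ge0$ be the least integer with $t_d\ge2^\ell$, and set $\tilde x^k=S_d(x^k,x^k)$.

**Correction step.** If

$$r(\tilde x^k)\le\min\{1,\rho_k\}\,\tau_\ell, \tag{2.5}$$

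the iteration is *accepted*, and $\tilde x^k$ is appended to the list. Otherwise it is *rejected*: $\ell$ is increased by one, and $a^m$ is deleted if $m\ge1$. In both cases $x^{k+1}$ is the last entry of the new list.

The analysis uses one more assumption.

**A3.** At least one of the following holds:

- (a) $\beta_k\ge2^{\ell+1}$ at every iteration, where $\ell$ is the current counter;
- (b) $F$ is locally $P_*$ and $\delta_\ell\to0$;
- (c) $F$ is locally Lipschitz and $P_0$, and $4^{n\ell}\delta_\ell\to0$.

In (b) and (c) there is no condition on $\beta_k$.

**Remark 1.** The prediction step is well defined for every continuous $F$. Let

$$\phi_\delta(y,q)=\tfrac12\Big[(1-\delta)y-q+\sqrt{((1-\delta)y-q)^2+4\delta y^2}\Big]$$

be the positive zero of the increasing function $x\mapsto q+x-(1-\delta)y-\delta y^2/x$, and apply it componentwise. With $P_B$ the projection onto $B$, the continuous map

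$$x\mapsto P_B\,\phi_\delta\big(y,\ \beta F(x)+(1+\delta)(y-b)\big)$$

sends $B$ to positive points of $B$. By Brouwer's theorem it has a fixed point, and this point satisfies (2.2) with $\xi=0$.

The value $y'$ of the same map at $x=y$ satisfies (2.2) with $\xi=\beta(F(y')-F(y))$. So if $F$ is $L$-Lipschitz on $B$ and $\beta L\le\delta$, every step is given by an explicit formula. If $L$ is unknown, one halves $\beta$ and restarts the prediction whenever (2.3) fails.

**Remark 2.** Under (a) we have $d=0$, and the predictor is one inexact solution of (1.2), with $\mu=\delta$, restricted to $B$. In general the prediction consists of $2^d$ LQP steps with the same $\beta$.

**Remark 3.** Any positive point of $B_k$ that passes (2.5) may be accepted without running the prediction step, and the results of Section 4 hold with the same proofs. One may therefore first try finitely many steps of the method of [9] or of a Newton method.

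**Remark 4.** The recursion (2.4) is the classical method of continuity applied to the resolvent identity. Nested iterations of this kind were used for monotone equations by Gaponenko [7]. The treatment of the list, in which each position is revised only finitely often, follows the finite injury arguments of computability theory [14].

## 3. Properties of the Predictor

The first lemma is a componentwise form of the basic LQP estimate of [2, 9].

**Lemma 3.1.** *If $y'=S_0(b,y)$, then for all $x\in B$ and all $i$,*

$$(y_i'-x_i)\big(t_0F_i(y')+y_i'-b_i\big)\le\delta(y_i'-y_i)^2+|y_i'-x_i|\,|\xi_i|. \tag{3.1}$$

*Proof.* Put $s_i=\delta(y_i'-y_i)^2/y_i'\ge0$. The bracket in (2.2) equals $(1+\delta)(t_0F(y')+y'-b)-s-\xi$. Since $B$ is a box, (2.2) holds in each component separately. Now use $(y_i'-x_i)s_i\le y_i's_i=\delta(y_i'-y_i)^2$. ∎

**Lemma 3.2.** *Let $R,T>0$. For $0<t\le T$ and $x,y\in C_R$, we have*

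$$\sum_i\Big[(x_i-y_i)\big(tF_i(x)-tF_i(y)+x_i-y_i\big)\Big]_+\ge\sigma\|x-y\|^2 \tag{3.2}$$

*in each of the following cases:*

1. *$F$ is $P_*(\kappa)$ on $C_R$, and $\sigma=1/(1+4\kappa)$;*
2. *$F$ is $P_0$ and $L$-Lipschitz on $C_R$, and $\sigma=(2n)^{-1}(2+2\sqrt n\,TL)^{-2n}$.*

*Proof.* Let $u=x-y\neq0$. The brackets in (3.2) are $w_i=tp_i+u_i^2\ge tp_i$. In the first case,

$$\|u\|^2=\sum_iw_i-t\sum_ip_i\le\sum_i(w_i)_++4\kappa\sum_i(tp_i)_+\le(1+4\kappa)\sum_i(w_i)_+ .$$

In the second case we freeze the small components of $u$, a device also used in [6]. Put $q=(2+2\sqrt n\,TL)^{-1}$ and $U=\|u\|_\infty$. One of the $n$ numbers $|u_i|$ equals $U$. Hence, for some $j\in\{1,\dots,n\}$, the interval $(q^{j+1}U,q^jU]$ contains none of them.

Let $I=\{i:|u_i|>q^jU\}$, which is nonempty. Define $z\in C_R$ by $z_i=y_i$ for $i\in I$ and $z_i=x_i$ otherwise. The $P_0$ property for the pair $x,z$ gives an $i\in I$ with $u_i(F_i(x)-F_i(z))\ge0$. Also $\|z-y\|\le\sqrt n\,q^{j+1}U\le\sqrt n\,q|u_i|$. Therefore

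$$w_i\ge(1-TL\sqrt n\,q)u_i^2\ge\tfrac12u_i^2\ge\frac{q^{2n}}{2n}\|u\|^2.\qquad∎$$

By Brouwer's theorem, for each $b$ and $j$ there is a point $z=J_j(b)\in B$ with

$$(z_i-x_i)\big(t_jF_i(z)+z_i-b_i\big)\le0\qquad\forall x\in B,\ \forall i. \tag{3.3}$$

The next lemma shows that $S_j$ contracts towards this point.

**Lemma 3.3.** *Suppose that (3.2) holds on $B$ for $t=t_0,\dots,t_d$ with $\sigma\ge30\delta$. Let $0\le j\le d$. Then $J_j(b)$ is unique. Moreover, if $y'=S_j(b,y)$ and $E=\|y-J_j(b)\|$, then*

$$\|y'-J_j(b)\|\le E/4, \tag{3.4}$$

$$(y_i'-x_i)\big(t_jF_i(y')+y_i'-b_i\big)\le\rho E\qquad\forall x\in B,\ \forall i. \tag{3.5}$$

*Proof.* Let $z,\bar z$ satisfy (3.3) for $b,\bar b$. Adding the two inequalities bounds the $i$-th bracket in (3.2) by $(z_i-\bar z_i)(b_i-\bar b_i)$. Hence

$$\|z-\bar z\|\le\sigma^{-1}\|b-\bar b\|, \tag{3.6}$$

which gives uniqueness. We prove (3.4) and (3.5) by induction on $j$.

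Let $j=0$, and put $z=J_0(b)$, $E'=\|y'-z\|$ and $D=\|y'-y\|\le E+E'$. Add (3.1) with $x=z$ to (3.3) with $x=y'$. By (3.2) and (2.3),

$$\sigma E'^2\le\delta D^2+\delta E'D .$$

If $E'>E/4$, then $D<5E'$, and this inequality gives $\sigma<30\delta$. So (3.4) holds, and $D\le5E/4$. The sides of $B$ have length at most $2\rho$, so the right side of (3.1) is at most $4\rho\delta D\le\rho E$. This is (3.5).

Now assume both statements for some $j<d$. Let $z=J_{j+1}(b)$ and $E=\|y-z\|$, and put $b(v)=(b+\delta v)/(1+\delta)$. Dividing (3.3) by $1+\delta$ shows that $z=J_j(b(z))$. By (3.6), for every $v$,

$$\|J_j(b(v))-z\|\le\tfrac1{30}\|v-z\|,\qquad \|v-J_j(b(v))\|\le\tfrac{31}{30}\|v-z\|. \tag{3.7}$$

For positive $v\in B$, the induction hypothesis therefore gives

$$\|S_j(b(v),v)-z\|\le\big(\tfrac{31}{120}+\tfrac1{30}\big)\|v-z\|\le\tfrac12\|v-z\|.$$

Thus the points $y^1$ and $y'=S_{j+1}(b,y)$ in (2.4) satisfy $\|y^1-z\|\le E/2$ and $\|y'-z\|\le E/4$. This proves (3.4). Next,

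$$t_{j+1}F(y')+y'-b=(1+\delta)\big(t_jF(y')+y'-b(y^1)\big)+\delta(y^1-y').$$

By (3.7), $\|y^1-J_j(b(y^1))\|\le31E/60$. Apply (3.5) to the second call in (2.4). The left side of (3.5) at level $j+1$ is then at most

$$\tfrac{31}{30}\cdot\tfrac{31}{60}\,\rho E+2\rho\delta\cdot\tfrac34E\le\rho E.\qquad∎$$

**Theorem 3.1.** *Let $F$ be continuous and let A3 hold. For each $R$ there is an $\ell_R$ such that every iteration with $\ell\ge\ell_R$ and $B_k\subset C_R$ satisfies*

$$(\tilde x_i^k-x_i)F_i(\tilde x^k)\le\gamma_k:=(2+\sqrt n)\rho_k^2\,2^{-\ell}\qquad\forall x\in B_k,\ \forall i. \tag{3.8}$$

*If in addition $\operatorname{dist}(x^k,\mathcal X^*)\le\rho_k/2$, then*

$$r(\tilde x^k)\le\sqrt{\gamma_k}+\frac{2}{\rho_k}\big(\gamma_k+\theta_R(\gamma_k)\big). \tag{3.9}$$

*Proof.* We first show that

$$(\tilde x_i^k-x_i)\big(t_dF_i(\tilde x^k)+\tilde x_i^k-x_i^k\big)\le\sqrt n\,\rho^2\qquad\forall x\in B,\ \forall i. \tag{3.10}$$

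If $d=0$, then (3.1) with $b=y=x^k$ bounds the left side by $\delta(1+2\sqrt n)\rho^2\le\sqrt n\rho^2$.

If $d\ge1$, then (a) fails, so (b) or (c) holds. The minimality of $d$ gives $t_d\le2^{\ell+1}$. Apply Lemma 3.2 with $T=2^{\ell+1}$. The resulting $\sigma$ is independent of $\ell$ in case (b), and is at least a positive constant times $4^{-n\ell}$ in case (c). Hence $\sigma\ge30\delta_\ell$ for all $\ell$ beyond some $\ell_R$. Now (3.10) follows from (3.5), because $E\le\sqrt n\rho$.

Since $|\tilde x_i^k-x_i|\,|\tilde x_i^k-x_i^k|\le2\rho^2$ and $t_d\ge2^\ell$, inequality (3.10) implies (3.8).

Let $x^*\in\mathcal X^*$ satisfy $\|x^*-x^k\|_\infty\le\rho/2$. Then $x^*\in B$, and (3.8) gives (1.3) at the point $\tilde x^k$ with $s=\gamma_k$. Hence $(x_i^*-\tilde x_i^k)F_i(\tilde x^k)\le\theta_R(\gamma_k)$ for all $i$. Adding (3.8), we obtain

$$(x_i^*-x_i)F_i(\tilde x^k)\le\gamma_k+\theta_R(\gamma_k)\qquad\forall x\in B,\ \forall i. \tag{3.11}$$

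If $F_i(\tilde x^k)<0$, take $x_i=x_i^k+\rho$ in (3.11). If $F_i(\tilde x^k)\ge0$ and $x_i^k\ge\rho$, take $x_i=x_i^k-\rho$. In both cases $|F_i(\tilde x^k)|\le2(\gamma_k+\theta_R(\gamma_k))/\rho$.

In the remaining case $F_i(\tilde x^k)\ge0$, and $x_i=0$ is allowed in (3.8). This gives $0\le\min\{\tilde x_i^k,F_i(\tilde x^k)\}\le\sqrt{\gamma_k}$. The three cases prove (3.9). ∎

## 4. Convergence of the Proposed Method

The distance from the iterates to a solution need not decrease. In its place we use the fact that entries close to $\mathcal X^*$ are eventually safe from deletion.

**Lemma 4.1.** *Let A1 and A3 hold, and fix $R,\rho>0$. There is an $\ell(R,\rho)$ such that an iteration is accepted whenever*

$$\ell\ge\ell(R,\rho),\qquad\rho_k=\rho,\qquad B_k\subset C_R,\qquad\operatorname{dist}(x^k,\mathcal X^*)\le\rho/2 .$$

*Proof.* A gauge satisfies $\omega(cs)\le\max\{1,\sqrt c\}\,\omega(s)$ for $c>0$, and $s\le\sqrt s\le\omega(s)/\omega(1)$ for $s\le1$. By A1, for fixed $R$ and $\rho$ the right side of (3.9) is therefore $O(\omega(2^{-\ell}))=O(\tau_\ell^2)$. Since $\tau_\ell\to0$, the test (2.5) holds for large $\ell$. ∎

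**Theorem 4.1.** *Under A1, A2 and A3, for every $x^0>0$ the sequence $\{x^k\}$ converges to a solution $x^\infty$ of (1.1). Moreover $\rho_k\to0$, so the predictors and all intermediate LQP points also converge to $x^\infty$.*

*Proof.* Call an entry of the list *permanent* if it is never deleted. We claim that every position $m$ eventually holds a permanent entry $\bar a^m$.

This is clear if there are finitely many rejections. Assume therefore that $\ell\to\infty$, and argue by induction on $m$. The entry $a^0$ is permanent. Suppose that $\bar a^m$ is permanent but no entry in position $m+1$ is. Then $\bar a^m$ is the last entry at infinitely many iterations.

We first find infinitely many accepted iterations that fill position $m+1$ with points of a fixed bounded set.

- If $m\ge1$, every iteration that starts from $\bar a^m$ is accepted, since otherwise $\bar a^m$ would be deleted. The appended points lie within distance $2^{-m}$ of $\bar a^m$.
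- If $m=0$, use A2 to fix a power of two $\rho\ge\max\{1,2\operatorname{dist}(x^0,\mathcal X^*)\}$. Infinitely many iterations that start from $a^0$ have radius $\rho$. By Lemma 4.1, all but finitely many of them are accepted.

By (2.5), the residuals of these appended points tend to zero. The points are bounded and $r$ is continuous, so their distances to $\mathcal X^*$ tend to zero.

Choose $R$ so that $C_R$ contains their boxes of radius $2^{-m-1}$. One of these points is appended when $\ell\ge\ell(R,2^{-m-1})$ and lies within $2^{-m-2}$ of $\mathcal X^*$. By Lemma 4.1, every later iteration that starts from this entry is accepted. The entry is thus permanent, a contradiction. The claim follows.

Consequently the length of the list tends to infinity, and $\rho_k\to0$. For $m\ge1$, once $\bar a^m$ is in place, all later iterates satisfy

$$\|x^k-\bar a^m\|_\infty\le\sum_{j\ge m}2^{-j}=2^{1-m}.$$

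So $\{x^k\}$ is a Cauchy sequence, and its limit $x^\infty$ is also the limit of $\{\bar a^m\}$. Finally, (2.5) gives $r(\bar a^{m+1})\le2^{-m}\tau_0$, and hence $r(x^\infty)=0$. ∎

We next identify mappings that satisfy A1. Note that every $\varphi:(0,\infty)\to[0,1]$ with $\varphi(0+)=0$ is bounded above by a gauge, namely

$$\omega(s)=\sqrt s+\sup_{t>0}\varphi(t)\min\{1,\sqrt{s/t}\}. \tag{4.1}$$

To see that $\omega(0+)=0$, split the supremum at $t=\sqrt s$.

**Lemma 4.2.** *Let $F$ be continuous.*

1. *If $F$ is pseudomonotone or locally $P_*$, then $\theta_R(s)\le K_Rs$ for some $K_R$. So A1 holds for every gauge.*
2. *If $F$ is column sufficient, then A1 holds for some gauge.*
3. *If $F$ is column sufficient, and is semialgebraic or real analytic near $R^n_+$, then A1 holds for the gauge in (2.1).*

*Proof.* For $x\in C_R$ and $x^*\in\mathcal X^*\cap C_R$, put $u_i=(x_i-x_i^*)F_i(x)$. With $p_i$ formed from the pair $x,x^*$, we have $u_i=p_i+x_iF_i(x^*)\ge p_i$.

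1. If $F$ is $P_*(\kappa)$ on $C_R$, then $\sum_iu_i+4\kappa\sum_i(u_i)_+\ge0$, because $t+4\kappa t_+$ is increasing. If $F$ is pseudomonotone, then $F(x^*)^T(x-x^*)\ge0$ implies the same inequality with $\kappa=0$. Under (1.3) we get $-u_j\le n(1+4\kappa)s$.

2. Consider $g=\max_i(u_i)_+$ and $h=\max_i(-u_i)_+$ on the compact set $C_R\times(\mathcal X^*\cap C_R)$. By column sufficiency, $g=0$ implies $h=0$. Compactness then gives $\theta_R(0+)=0$. Apply (4.1) to $\varphi=\sum_{R=1}^\infty2^{-R}\min\{1,\theta_R\}$, and note that $\theta_R$ is nondecreasing in $R$.

3. We use the Łojasiewicz inequality [3, Theorem 6.4]: if $g,h$ are subanalytic functions on the same set, with compact graphs and $g^{-1}(0)\subset h^{-1}(0)$, then $|h|\le C|g|^\alpha$ for some $C,\alpha>0$. It applies to the functions in part 2 and gives $\theta_R(s)\le Cs^\alpha$. ∎

Theorem 4.1 and Lemma 4.2 give the following result. Its first case includes all the problems covered by [9, Theorem 4.1].

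**Corollary 4.1.** *Let $F$ be continuous, let $\mathcal X^*\ne\emptyset$, and use the parameters (2.1). Then $\{x^k\}$ converges to a solution in each of the following cases:*

1. *$F$ is locally $P_*$, and the $\beta_k>0$ are arbitrary;*
2. *$F$ is column sufficient and real analytic near $R^n_+$, and the $\beta_k>0$ are arbitrary;*
3. *$F$ is pseudomonotone, or is column sufficient and semialgebraic, and the $\beta_k$ obey rule (a).*

For pseudomonotone and locally $P_*$ mappings, an error bound stops the growth of the counter.

**Theorem 4.2.** *In addition to the assumptions of Theorem 4.1, let $F$ be pseudomonotone or locally $P_*$. Suppose that, for some $c>0$,*

$$\operatorname{dist}(x,\mathcal X^*)\le c\,r(x)\quad\text{for all }x\ge0\text{ near }x^\infty. \tag{4.2}$$

*Then only finitely many iterations are rejected, and $\|x^k-x^\infty\|=O(2^{-k})$. If also $\inf_k\beta_k>0$, the number of LQP steps per iteration is bounded.*

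*Proof.* Suppose that $\ell\to\infty$. For large $k$, the boxes lie in a fixed cube and $\rho_k\le1/2$. If such an iteration has $\operatorname{dist}(x^k,\mathcal X^*)\le\rho_k/2$, then (3.9) and Lemma 4.2 give $r(\tilde x^k)\le C\rho_k2^{-\ell/2}$, with $C$ independent of $k$. Since $\tau_\ell\ge\sqrt{\omega(1)}\,2^{-\ell/4}$, the iteration is accepted when $k$ is large.

On the other hand, by (2.5) and (4.2), every sufficiently late accepted iteration gives

$$\operatorname{dist}(x^{k+1},\mathcal X^*)\le c\rho_k\tau_\ell\le\rho_k/4=\rho_{k+1}/2.$$

Accepted iterations occur infinitely often. By induction all late iterations are accepted, which contradicts $\ell\to\infty$.

So $\ell$ is eventually constant, and from then on $\|x^{k+1}-x^k\|_\infty\le\rho_k=O(2^{-k})$. If $\inf_k\beta_k>0$, the depth $d$ is bounded. ∎

Condition (4.2) holds for every affine $F$. Indeed, by Robinson's theorem [13], the set-valued inverse of the piecewise affine map $x\mapsto\min\{x,F(x)\}$ is locally upper Lipschitz at $0$. Theorem 4.2 therefore applies to all solvable $P_*(\kappa)$ linear complementarity problems.

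## 5. Necessity of the Gauge and Two Examples

### 5.1 Necessity of the gauge

Each continuous column sufficient mapping satisfies A1 for some gauge, but the method needs that gauge in advance. We show that other methods cannot avoid this requirement.

A *query* specifies a closed box $B\subset R^n_+$, possibly unbounded or a single point, and functions $\psi_i:[0,\infty)\to[-\infty,\infty)$. Each $\psi_i$ is continuous, strictly increasing, unbounded above, and finite somewhere on the $i$-th side of $B$. The *answer* is a solution $x$, if there is one, of the variational inequality on $B$ for the mapping $(F_i(x)+\psi_i(x_i))_{i}$, together with $F(x)$. Queries include evaluations of $F$ and exact Tikhonov, proximal and LQP steps with any positive parameters.

A *query method* produces each iterate after finitely many queries. Its queries and iterates are Borel functions of the earlier answers and of a random seed.

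For a set $\Omega$ of gauges, let $\mathcal F(\Omega)$ be the class of mappings that satisfy A2 and satisfy A1 for some $\omega\in\Omega$.

**Theorem 5.1.** *For a nonempty set $\Omega$ of gauges, the following are equivalent.*

1. *There is a gauge $\omega_0$ such that every $\omega\in\Omega$ satisfies $\omega(s)=O(\omega_0(s))$ as $s\to0$.*
2. *For some gauge, the proposed method with rule (a) converges to a solution for every $F\in\mathcal F(\Omega)$, in every dimension.*
3. *Some query method converges almost surely to a solution for every column sufficient $F\in\mathcal F(\Omega)$ with $n=2$ and $\mathcal X^*$ compact.*

*Proof.* Theorem 4.1 gives $1\Rightarrow2$, and taking $\xi=0$ gives $2\Rightarrow3$. Suppose that 3 holds and 1 fails. As in Gold's argument on identification in the limit [8], we wait until the method commits itself, and then alter the problem where it has not looked.

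*Step 1: a random family of problems.* Let $I_0=[0,1]$. Let $I_{m+1}$ be the second or the fourth closed fifth of $I_m$, according to independent fair coin tosses. The common point $t^*$ of these intervals has a distribution without atoms.

Let $c=(c_m)_{m\ge0}$ be a convergent sequence. Define $f=-2^{-m}$ at the left end of $I_m$ and $f=2^{-m}$ at its right end. Define $g=c_m$ at both ends. Interpolate linearly between consecutive endpoints. Put $f(t^*)=0$ and $g(t^*)=\lim c_m$, and for $t\ge1$ put $f(t)=t$ and $g(t)=c_0$. Set

$$F^c(x)=\big(f(x_1),\ g(x_1)+(x_2-1)_+\big).$$

This mapping is continuous. It is column sufficient, because $f$ is strictly increasing and $F_2^c$ is nondecreasing in $x_2$. Every query has exactly one answer, found by solving first for $x_1$ and then for $x_2$. For $x_1\notin I_M$, the value $F^c(x)$ depends only on $c_0,\dots,c_M$ and the first $M$ tosses.

The solutions have $x_1=t^*$. Their second coordinate is $0$ if $\lim c_m>0$, is $1-\lim c_m$ if $\lim c_m<0$, and ranges over $[0,1]$ if $\lim c_m=0$.

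For $t\notin I_M$ we have $|f(t)|\ge2^{-M}$ and $|t-t^*|\ge5^{-M-1}$. Hence

$$(t-t^*)f(t)\le10^{-M-1}\quad\Longrightarrow\quad t\in I_M. \tag{5.1}$$

Let $\mathcal C$ be the set of eventually constant sequences with entries in $\{\pm2^{-i}:i\ge1\}$. For $c\in\mathcal C$, the function $g$ is constant near $t^*$, so (5.1) shows that $\theta_R(s)=0$ for small $s$. Thus $F^c\in\mathcal F(\Omega)$, and the method converges almost surely on $F^c$. Probabilities below refer to the tosses and the seed together.

*Step 2: almost surely no answer has $x_1=t^*$.* Fix $c\in\mathcal C$ and the seed. Call an answer *regular* if $x_1\neq t^*$. A regular answer is determined by the query and finitely many tosses. So there are only countably many finite histories of regular answers, and only countably many queries that follow such a history.

An answer has $x_1=t^*$ only if $t^*$ solves the scalar variational inequality for $\psi_1$ on the first side of $B$. For a given query, this happens for at most one value of $t^*$. Since $t^*$ has no atoms, almost surely all answers are regular.

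*Step 3: choice of scales.* By Steps 1 and 2, for $c\in\mathcal C$ and $j\ge1$ there are integers $k(c,j)\ge j$ and $M(c,j)$ such that, with probability at least $1-2^{-j}$, the run on $F^c$ has both of the following properties:

- $x_2^{k(c,j)}<1/3$ if $\lim c_m>0$, and $x_2^{k(c,j)}>2/3$ if $\lim c_m<0$;
- all answers used up to that iterate have $x_1\notin I_{M(c,j)}$.

Let $\mathcal C_p$ be the finite set of $c\in\mathcal C$ that are constant from index $p$ on and have all $|c_m|\ge2^{-p}$. Choose strictly increasing integers $N_p\ge p$ such that $N_p\ge M(c,j)$ for all $c\in\mathcal C_p$ and $j\le p$. Put $s_p=10^{-N_p-2}$.

Some $\omega\in\Omega$ satisfies

$$\omega(s_p)\ge2^{-p}\quad\text{for infinitely many }p. \tag{5.2}$$

Otherwise each $\omega\in\Omega$ would be bounded near $0$ by the function equal to $2^{-p}$ on $(s_{p+1},s_p]$, and (4.1) would give statement 1.

*Step 4: a problem on which the method diverges.* Put $M_0=-1$. Among the indices in (5.2), choose $p_1<p_2<\cdots$ with $p_j>M_{j-1}$, where $M_j=N_{p_j}$. Define

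$$c_m=(-1)^j2^{-p_j}\qquad\text{for }M_{j-1}<m\le M_j .$$

Then $c_m\to0$, and $F^c$ has the solution set $\{t^*\}\times[0,1]$.

To check A1, let $10^{-M-2}<s\le10^{-M-1}$ with $M_{j-1}<M\le M_j$. If (1.3) holds, then $x_1\in I_M$ by (5.1), and so $|g(x_1)|\le2^{-p_j}$. Both $(x_1-t^*)f(x_1)$ and $(x_2-x_2^*)(x_2-1)_+$ are nonnegative. Therefore

$$\theta_R(s)\le R\,2^{-p_j}\le R\,\omega(s_{p_j})\le R\,\omega(s).$$

So $F^c\in\mathcal F(\Omega)$ for every outcome of the tosses.

Let $c^{(j)}$ agree with $c$ up to index $M_j$ and remain constant from there on. Then $c^{(j)}\in\mathcal C_{p_j}$ and $j\le p_j$, so $M(c^{(j)},j)\le M_j$. The mappings $F^c$ and $F^{c^{(j)}}$ agree where $x_1\notin I_{M_j}$, and answers are unique. Hence, on the event of Step 3 for $(c^{(j)},j)$, the two runs coincide up to iterate $k(c^{(j)},j)$.

By the Borel–Cantelli lemma, almost surely the run on $F^c$ has $x_2^k<1/3$ infinitely often and $x_2^k>2/3$ infinitely often. By Fubini's theorem, the method diverges almost surely for some fixed outcome of the tosses. This contradicts statement 3. ∎

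**Corollary 5.1.** *No query method converges almost surely to a solution for all continuous column sufficient mappings on $R^2_+$ with a nonempty compact solution set. The same therefore holds for $P_0$ mappings.*

*Proof.* Let $\Omega$ be the set of all gauges. For any gauge $\omega_0$, the function $\sqrt{\omega_0}$ is a gauge that is not $O(\omega_0)$. So statement 1 fails. ∎

The mappings constructed above need not be Lipschitz, and we claim no impossibility for smooth $P_0$ mappings.

### 5.2 Two examples

Fix any $\kappa>0$. The first example shows that the method of [9] has to be changed. The second shows that regularization about a fixed point is not enough.

**Example 1.** On $R^3$ let $\mathbf 1=(1,1,1)^T$, $P=\mathbf 1\mathbf 1^T/3$ and $\Pi=I-P$. Let $(Wx)_i=(x_{i+1}-x_{i-1})/\sqrt3$, with indices modulo 3. Then $W\mathbf 1=0$, and $W$ rotates the plane $\mathbf 1^\perp$ through a right angle. Put

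$$A=P+W-\epsilon\Pi,\qquad F(x)=A(x-\mathbf 1).$$

For $\epsilon=0$, the function $x^TAx+4\kappa\sum_i(x_i(Ax)_i)_+$ is positive for $x\ne0$. Indeed, it is nonnegative, and if it vanishes then $Px=0$ and all $x_i(Wx)_i=0$. The products $x_1x_2$, $x_2x_3$, $x_3x_1$ then all equal $-\|x\|^2/6$. Their product is a square, so $x=0$.

By compactness, positivity persists for some $\epsilon\in(0,1)$. Then $F$ is $P_*(\kappa)$, and $\mathbf 1$ is the only solution.

With a small constant $\beta$, the explicit method of [9] is

$$\tilde x=\phi_\mu(x,\beta F(x)),\qquad x^+=G_\tau(x):=\phi_\mu(x,\tau\beta F(\tilde x)).$$

By [9, (2.2), (3.23), (3.27)], its step size $\tau$ stays in a compact subset of $(0,\infty)$ that does not depend on $\beta$. We show that for all small $\beta$, no run with $\Pi x^0\ne0$ converges to $\mathbf 1$.

First, $\Pi x^k$ never vanishes. If $x^+=c\mathbf 1$, then $\tau\beta F_i(\tilde x)=(1-\mu)x_i+\mu x_i^2/c-c$. The partial derivatives of $\phi_\mu$ are bounded in absolute value by 2 and 1. Comparing components in pairs and using $3\|\Pi x\|^2=\sum_{i<j}(x_i-x_j)^2$, we get

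$$(1-\mu)\|\Pi x\|\le2\tau\beta\|\Pi\tilde x\|\le2\tau\beta(2+2\beta)\|\Pi x\|.$$

For small $\beta$ this forces $\Pi x=0$.

Second, $G_\tau$ is smooth and maps positive multiples of $\mathbf 1$ to multiples of $\mathbf 1$. Its derivative at $\mathbf 1$ is $I-\tau tA(I-tA)$, where $t=\beta/(1+\mu)$. On $\mathbf 1^\perp$ this acts as multiplication by a complex number with real part at least $1+\tau t(\epsilon-t)$, which exceeds 1 for $t<\epsilon$. Since $\Pi G_\tau(x)=\Pi(G_\tau(x)-G_\tau(Px))$, we have $\|\Pi x^+\|\ge\|\Pi x\|$ near $\mathbf 1$, uniformly in $\tau$. As $\Pi x^k\neq0$, this excludes $x^k\to\mathbf 1$.

**Example 2.** Let $h(t)=t(1+2\kappa+\kappa\sin\log|t|)$, with $h(0)=0$, and put

$$F(x)=\big(h(x_1-x_2),\ x_2-x_1\big).$$

The difference quotients of $h$ lie in $[1,1+4\kappa]$. So for each pair $x,y$ there is a $\lambda$ in this interval with

$$p_1+\lambda p_2=\lambda(x_1-x_2-y_1+y_2)^2\ge0 .$$

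Since $wp\le p+4\kappa p_+$ for $w\in[1,1+4\kappa]$, the mapping $F$ is $P_*(\kappa)$. Every $x\ge0$ with $x_1=x_2$ is a solution.

For $t\in(0,1)$ put $\epsilon=(h(t)+t)/(1-t)$. The NCP for $F(x)+\epsilon(x-(2,1)^T)$ has the unique solution

$$x_2=1+\frac{1-t}{2+2\kappa+\kappa\sin\log t},\qquad x_1=x_2+t .$$

As $t\to0$, the parameter $\epsilon$ and the residual tend to zero, but this bounded Tikhonov path has no limit.

## 6. Conclusion

An LQP predictor on a box, combined with a correction that may return to an earlier iterate, gives a convergent sequence for every solvable continuous locally $P_*$ problem. Under A3, it does so for all solvable continuous problems whose modulus of sufficiency is at most of the order of a prescribed gauge. Theorem 5.1 shows that a class $\mathcal F(\Omega)$ admits a convergent query method exactly when the proposed method, with rule (a) and a suitable gauge, converges on it.

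The depth $d$ can grow quickly with the number of rejections, and we report no numerical tests. We do not claim that the method is faster than that of [9] on monotone problems. Whether the safeguarded form in Remark 3 is efficient in practice remains to be examined.
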